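# Convex Optimization from Boundary Gradients: The Oracle Complexity of Pure Play in the Fenchel Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary Frank-Wolfe, one of the methods produced by the Fenchel game, evaluates gradients only on the boundary of the feasible set. We ask what such a restriction costs. Suppose that a smooth convex function may be queried only on a compact set $S$, which contains its minimizer over $\operatorname{conv}S$. Let $\kappa$ be a condition number that accounts for the curvature of both the function and the set, and let $\eta=1-2(\frac{\kappa-1}{\kappa+1})^2$. For small $\eta>0$, we show that the worst-case number of queries is $\Theta(\eta^{-2}\log\frac1\epsilon)$ for deterministic algorithms and $\Theta(\eta^{-1}\log\frac1\epsilon)$ for randomized ones. Both rates are attained by simple game dynamics. For $\eta<0$, that is, $\kappa>3+2\sqrt2$, the sphere and the hypercube require exponentially many queries, and for the sphere we determine the exponent up to an absolute constant. Finally, we characterize the complexity of every individual set $S$, up to polynomial factors and an arbitrarily small change in $\kappa$, by a fractional covering number.

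## 1 Introduction

The aim of this work is to find out when a convex function can be minimized without querying the interior of its domain. Wang, Abernethy and Levy [1] derive first-order methods from repeated play of the Fenchel game $g(x,y)=\langle x,y\rangle-f^*(y)$. Most of their methods take gradients at averages of the $x$-player's actions. *Boundary Frank-Wolfe* [1, 2] takes them at the actions themselves, which lie on the boundary of the constraint set. Its guarantee requires the running average of the gradients to stay away from zero, which is a condition on the run of the algorithm. On which problems do boundary gradients suffice, and how many are needed?

We study this question for an arbitrary compact query set $S$. Besides the boundary of a convex body, examples include sign vectors, permutation matrices and rank-one projectors. We assume that the convex relaxation is tight, and we do not charge for computation, so the location of the queries is the only difficulty.

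Table 1 summarizes the answer. For a general set, the best earlier guarantee that we know of is for projected gradient descent. It requires $\kappa<3$ and a vanishing gradient at the solution (see Section 3.3).

**Table 1.** Number of queries. Here $\kappa_c=3+2\sqrt2$, and $\eta$ is of order $\kappa_c-\kappa$. The lower bounds in the first two rows are for small $\eta$.

| Query set | Regime | Algorithms | Queries | Theorems |
|---|---|---|---|---|
| worst case | $\kappa<\kappa_c$ | deterministic | $\Theta(\eta^{-2}\log\frac1\epsilon)$ | 1, 3 |
| worst case | $\kappa<\kappa_c$ | randomized | $\Theta(\eta^{-1}\log\frac1\epsilon)$ | 2, 3 |
| sphere, $d\to\infty$ | $\kappa>\kappa_c$ | randomized | $(1+(\kappa-\kappa_c)^2)^{\Theta(d)}$ | 4 |
| any given $S$ | any $\kappa=L/\mu$ | randomized | polynomially related to a covering number | 5 |

Section 2 sets up the model. Section 3 gives the two optimal algorithms, each in iterative form and as a game dynamic. Section 4 proves the lower bounds, including the quadratic gap between deterministic and randomized algorithms. Section 5 treats individual sets.

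## 2 Preliminaries

### 2.1 The problem

Norms are Euclidean, $\mathbb B(c,r)$ is a closed ball, $S\subset\mathbb R^d$ is nonempty and compact, and $\mathcal K=\operatorname{conv}S$.

**The function class.** Fix $0\le\mu<L$ and $B\ge0$ with $\mu+B>0$. We call $f:\mathbb R^d\to\mathbb R$ *admissible* if it is $L$-smooth and $\mu$-strongly convex, and some $x^*\in S$ satisfies
$$\langle\nabla f(x^*),z-x^*\rangle\ge\tfrac B2\|z-x^*\|^2\qquad\text{for all }z\in S.\tag{1}$$
Then $x^*$ is the unique minimizer of $f$ on $\mathcal K$, and for $B=0$ condition (1) says nothing more. If $S$ is the boundary of a $\lambda$-strongly convex set and contains the minimizer, then (1) holds with $B=\lambda\|\nabla f(x^*)\|$. We write
$$a=\frac{L+\mu}2,\quad \ell=\frac{L-\mu}2,\quad \kappa=\frac{L+B}{\mu+B},\quad \delta=\frac{\ell}{a+B}=\frac{\kappa-1}{\kappa+1},\quad \eta=1-2\delta^2 .$$
Thus $\eta>0$ exactly when $\kappa<\kappa_c$. Smoothness and strong convexity give
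$$\nabla f(z)=\nabla f(x^*)+a(z-x^*)+\ell\,n(z),\qquad\|n(z)\|\le\|z-x^*\|.\tag{2}$$

**Algorithms.** An algorithm knows $S,L,\mu,B$. It adaptively queries $f$ and $\nabla f$ at points of $S$, and outputs any $\hat x\in\mathbb R^d$. It is *$\epsilon$-accurate* if $\|\hat x-x^*\|\le\epsilon\operatorname{diam}S$ for every admissible $f$. A randomized algorithm must achieve this with probability at least $2/3$.

**Selecting a good query.** When $B=0$, let $T(z)=\Pi_{\mathcal K}(z-\nabla f(z)/a)$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. By (2),
$$\|T(z)-x^*\|\le\delta\|z-x^*\|.\tag{3}$$
The residual $\|T(z)-z\|$ is therefore between $1-\delta$ and $1+\delta$ times $\|z-x^*\|$. In any list of queries, the one with least residual is at most $\kappa$ times as far from $x^*$ as the closest one.

### 2.2 Interpolation

Let $\mathcal F_\delta$ be the class of $(1+\delta)$-smooth, $(1-\delta)$-strongly convex functions $F$. Equivalently, $\nabla F-\mathrm{id}$ is $\delta$-Lipschitz. A *triple* $(z,g,\varphi)$ prescribes a gradient $g$ and a value $\varphi$ at $z$. Its *center* is $c=z-g$. For two triples, define
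$$\Delta=\varphi'-\varphi-\tfrac12\langle g+g',z'-z\rangle,\qquad \sigma_\delta=\delta\|z-z'\|^2-\delta^{-1}\|c-c'\|^2-4|\Delta| .$$
The next lemma is the $C^{1,1}$ extension theorem applied to $F-\frac12\|\cdot\|^2$.

**Lemma 1** (Wells [3]; Le Gruyer [4]). *An arbitrary family of triples is realized by some $F\in\mathcal F_\delta$ if and only if $\sigma_\delta\ge0$ for every pair in the family.*

**Sets on a sphere.** For unit vectors, $\langle-x,z-x\rangle=\frac12\|z-x\|^2$. Suppose that $S$ consists of unit vectors, that $F\in\mathcal F_\delta$, and that $\nabla F(x)=0$ for some $x\in S$. Then $f=(a+B)F-\frac B2\|\cdot\|^2$ is admissible with $x^*=x$. Lower bounds for such $F$ therefore hold for all $(L,\mu,B)$ with the given $\kappa$. Conversely, on such a set, adding $\frac B2\|\cdot\|^2$ to $f$ reduces the problem to $B=0$ without changing $\kappa$.

## 3 New algorithms

### 3.1 Proximal Boundary Frank-Wolfe

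We make two changes to Boundary Frank-Wolfe: the weights grow geometrically, and each loss of the $x$-player receives a proximal term.

**Algorithm 1.** Given $z_0\in S$, $p\in(-B,a)$ and $\gamma\in(0,1)$.

| Iterative description | Game description |
|---|---|
| $u_1=\nabla f(z_0)-pz_0$ | $\alpha_0=1$ and $\alpha_t=\gamma A_t$ for $t\ge1$, where $A_t=\sum_{s\le t}\alpha_s$ |
| $z_t\in\arg\min_{z\in S}\ \langle u_t,z\rangle+\frac p2\lVert z\rVert^2$ | $x$-player: FTL over $S$ on the losses $g(\cdot,y_s)+\frac p2\lVert\cdot-z_s\rVert^2$ |
| $u_{t+1}=(1-\gamma)u_t+\gamma(\nabla f(z_t)-pz_t)$ | $y$-player: best response to $z_t$ |

**Proposition 1.** *With the same tie-breaking, the two descriptions generate the same points.*

*Proof.* The best response to $z_s$ is $y_s=\nabla f(z_s)$. Since $A_{t-1}/A_t=1-\gamma$, induction gives $u_t=A_{t-1}^{-1}\sum_{s<t}\alpha_s(y_s-pz_s)$. The follow-the-leader (FTL) objective is thus $A_{t-1}(\langle u_t,z\rangle+\frac p2\|z\|^2)$ plus a constant. ∎

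If $p=0$, or if $S$ lies on a sphere, each step is one linear minimization. Otherwise it is a nearest-point problem ($p>0$) or a farthest-point problem ($p<0$).

**Theorem 1.** *Let $q=a-p$, $b=p+B$ and $M=1+q/b$. Suppose that $\eta_p:=1-\ell^2/(2qb)>0$, and set $\gamma=\eta_p/(2M)$. Then*
$$\|z_t-x^*\|\le\frac{2(L-p)}{b}\exp\Big(-\frac{\eta_p^2(t-1)}{4M}\Big)\|z_0-x^*\| .$$
*In particular, if $\kappa<\kappa_c$ and $p=(a-B)/2$, then $\|z_t-x^*\|\le5e^{-\eta^2(t-1)/8}\|z_0-x^*\|$.*

*Proof.* The game description is invariant under translation, so assume $x^*=0$. Put $v_t=u_t-\nabla f(0)$. Comparing $z_t$ with $0\in S$ and using (1), we get
$$\langle v_t,z_t\rangle\le-\tfrac b2\|z_t\|^2,\qquad\text{and hence}\qquad\|z_t\|\le2\|v_t\|/b.\tag{4}$$
By (2), $v_{t+1}=w+\gamma\ell\,n(z_t)$, where $w=(1-\gamma)v_t+\gamma qz_t$. Let $k=\gamma qb(1-\gamma M)>0$. Expanding $\|w\|^2$ and applying (4) gives
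$$\|w\|^2+k\|z_t\|^2\le(1-\gamma)^2\|v_t\|^2 .$$
By Cauchy-Schwarz,
$$\begin{aligned}\|v_{t+1}\|^2&\le(\|w\|^2+k\|z_t\|^2)\Big(1+\frac{\gamma^2\ell^2}k\Big)\\&\le(1-\gamma)^2\Big(1+\frac{2\gamma(1-\eta_p)}{1-\eta_p/2}\Big)\|v_t\|^2\le e^{-\gamma\eta_p}\|v_t\|^2 .\end{aligned}$$
Also $\|v_1\|\le(q+\ell)\|z_0\|=(L-p)\|z_0\|$, so (4) gives the first claim. For $p=(a-B)/2$ we have $q=b$, $M=2$ and $\eta_p=\eta$, and the prefactor is $2(1+2\delta)<5$. ∎

Taking $p=\mu=0$ gives a guarantee for Boundary Frank-Wolfe with only its weights changed. On any $\lambda$-strongly convex set, it converges linearly whenever $L<4\lambda\|\nabla f(x^*)\|$. The proximal term raises the constant $4$ to $2+2\sqrt2$, which Theorem 4 shows to be the largest possible.

### 3.2 A faster rate from mixed strategies

Now let the $x$-player choose a distribution $\pi$ on $S$, with mean $m_\pi$ and variance $\operatorname{Var}\pi=\mathbb E_{w\sim\pi}\|w-m_\pi\|^2$.

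**Algorithm 2.** Given $z_0\in S$ and $p=(a-B)/2$.

| Iterative description | Game description |
|---|---|
| $y_t=\nabla f(z_t)$ | $y$-player: best response to the realized action |
| $\pi_t\in\arg\min_\pi\ \langle y_t,m_\pi\rangle+\frac a2\lVert m_\pi-z_t\rVert^2+\frac p2\operatorname{Var}\pi$ | $x$-player: a mirror descent step with a variance term |
| draw $z_{t+1}\sim\pi_t$ | the action is sampled from the mixed strategy |

The objective depends on $\pi$ only through the mean of $(w,\|w\|^2)$, so it has a minimizer with at most $d+2$ atoms. Let $q=(a+B)/2$. If $S$ consists of unit vectors, the step computes $\Pi_{\mathcal K}((az_t-y_t)/q)$ and rounds it to $S$ without bias.

**Theorem 2.** *Algorithm 2 satisfies $\mathbb E\|z_t-x^*\|^2\le(1-\eta)^t\|z_0-x^*\|^2$.*

*Proof.* Assume $x^*=0$, and write $m=m_\pi$ and $V=\mathbb E_{w\sim\pi}\|w\|^2$. Up to a constant, the objective is
$$\langle y_t-az_t,m\rangle+\tfrac q2\|m\|^2+\tfrac p2V .$$
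At $\pi_t$, its derivative toward the point mass at $0$ is nonnegative, so $\langle y_t-az_t+qm,m\rangle+\frac p2V\le0$. By (1) and (2),
$$\langle y_t-az_t,m\rangle\ge\tfrac B2V-\ell\|z_t\|\|m\| .$$
Since $p+B=q$, we obtain
$$\tfrac q2V\le\ell\|z_t\|\|m\|-q\|m\|^2\le\frac{\ell^2\|z_t\|^2}{4q}.$$
As $\ell=2q\delta$, this says that $V\le2\delta^2\|z_t\|^2$. ∎

By Markov's inequality, Algorithm 2 is $\epsilon$-accurate after $\lceil\eta^{-1}\log(3/\epsilon^2)\rceil$ queries when $\eta>0$.

### 3.3 Related works

Projecting onto an arbitrary set at most doubles the distance to each of its points. When $\nabla f(x^*)=0$, this gives projected gradient descent the contraction factor $2\delta$, and hence the condition $\kappa<3$. The argument appears for least squares in [5, 6]. Our two proofs use only (1) and (2), so they also relax the restricted isometry condition of [6] for general compact models from $\delta<1/2$ to $\delta<1/\sqrt2$. The works [6, 7] optimize the projection or thresholding map within one fixed iteration, whereas our lower bounds cover all algorithms.

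Balashov, Polyak and Tremba [8] prove linear convergence of full-step Frank-Wolfe on the boundary of a strongly convex set, when the level sets of $f$ are flatter than that boundary. Grimmer and Liu [9] prove lower bounds in a complementary model, which restricts access to the set.

The ingredients of our algorithms have precedents. Accumulating gradients taken at rounded points is the idea behind BinaryConnect [10], and proximal terms centered at past actions are used in FTRL-Proximal [11]. The variance term in Algorithm 2 is the device of $Q$-aggregation [12]. The constant $1/\sqrt2$ is Jung's constant for Hilbert space. It is also the sharp restricted isometry constant for $\ell_1$ recovery [13], where the proof likewise averages over points of the model set.

## 4 Lower bounds

### 4.1 Both algorithms are optimal

**Theorem 3.** *Let $0<\eta\le10^{-5}$ and $0<\epsilon\le1/4$.*

1. *There is a finite set $S$ of unit vectors on which every randomized $\epsilon$-accurate algorithm needs $\Omega(\eta^{-1}\log\frac1\epsilon)$ queries.*
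2. *There is a finite set $S$ of unit vectors on which every deterministic $\epsilon$-accurate algorithm needs $\Omega(\eta^{-2}\log\frac1\epsilon)$ queries.*

*The implied constants are absolute. The dimension depends on $\eta$ and $\epsilon$.*

We need two lemmas, which are proved in the appendices. The first is a resisting oracle, in the sense of [14], for a single scale.

**Lemma 2.** *Let $2/3\le\delta<1/\sqrt2$, and suppose that $n=\lfloor1/(160\eta)\rfloor\ge1$. There is a finite set $\Gamma$ of unit vectors, with mutual distances at least $1$, and a rule for answering $n^2$ distinct adaptive queries in $\Gamma$, with the following property. After these queries, some $F\in\mathcal F_\delta$ agrees with all the answers and has $F(x)=0$ and $\nabla F(x)=0$ at an unqueried $x\in\Gamma$.*

The second lemma stacks $D$ problems so that they must be solved one after another.

**Lemma 3.** *Let $\eta>0$ and $\delta'=\delta-23\eta\ge2/3$. Let $\Gamma$ be a finite set of unit vectors with mutual distances at least $1$. The words $z\in\Gamma^D$ can be identified with unit vectors, at mutual distances at least $\sqrt2(15/16)^{D/2}$, so that the following holds.*

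*Let $x$ be a word, and let $F_1,\dots,F_D\in\mathcal F_{\delta'}$ satisfy $F_j(x_j)=0$ and $\nabla F_j(x_j)=0$. Then some $F\in\mathcal F_\delta$ has $F(x)=0$ and $\nabla F(x)=0$. Moreover, if $z$ first differs from $x$ in position $j$, then $F(z)$ and $\nabla F(z)$ are fixed functions of $z$, $j$, $F_j(z_j)$ and $\nabla F_j(z_j)$.*

*Proof of Theorem 3.* Take $\delta'$ as in Lemma 3. Then $\eta':=1-2\delta'^2\le67\eta$. Let $D$ be the largest integer with $(15/16)^{D/2}\ge3\epsilon$, so that $D=\Theta(\log\frac1\epsilon)$. In both parts, $S$ is the set of words given by Lemma 3.

An $\epsilon$-accurate output has the minimizer $x$ as its unique nearest word. After appending one query, a successful algorithm with $Q$ queries therefore queries $x$ within $Q+1$ steps.

*Part 1.* Let $\Gamma$ be a regular simplex with $N=\lfloor1/\eta'\rfloor$ unit vertices, whose mutual inner products are $-1/(N-1)$. Prescribe the triple $(x_j,0,0)$, and the triple $(v,v,\frac N{2(N-1)})$ at every other vertex $v$. Every pair has $\Delta=0$. Pairs not involving $x_j$ have equal centers. Pairs involving $x_j$ have
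$$\sigma_{\delta'}=\frac{2\delta'N}{N-1}-\frac1{\delta'}\ge0,$$
because $\eta'N\le1$. Lemma 1 provides $F_j$, and Lemma 3 provides $F$. The answer to a query $z$ depends on $x$ only through the length of their common prefix.

Draw $x$ uniformly and fix the algorithm's random bits. After its $Q+1$ queries, let the algorithm go on to query all words. Consider the queries that are correct in positions $1,\dots,j-1$. Let $W_j$ count the distinct wrong letters that they try in position $j$ before one of them tries $x_j$.

Given $x_1,\dots,x_{j-1}$, the counts $W_1,\dots,W_{j-1}$ are determined, and letters are tried in position $j$ in a fixed order until $x_j$ appears. Hence the $W_j$ are independent and uniform on $\{0,\dots,N-1\}$. Success implies $\sum_jW_j\le Q$. This sum is symmetric about $D(N-1)/2$, so success with probability $2/3$ forces $Q\ge D(N-1)/2$.

*Part 2.* Take $\Gamma$ and $n$ from Lemma 2 with parameter $\delta'$. We fix the pairs $(x_j,F_j)$ in order. Suppose that those with index below $j$ are fixed. A query that first leaves the fixed prefix in position $i<j$ is answered using $F_i$. Any other query is answered as if it first differed from $x$ in position $j$, by applying the rule of Lemma 2 to its $j$th letter. A repeated letter receives its earlier answer.

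After $n^2$ distinct letters, Lemma 2 fixes $(x_j,F_j)$ consistently with these answers. If the algorithm stops early, we finish with dummy queries. None of the first $Dn^2$ queries equals $x$, so $Q\ge Dn^2$. ∎

### 4.2 Exponential complexity above the threshold

For $\kappa>\kappa_c$, put
$$\rho=2\delta^2-1,\qquad A=\sqrt{1-\rho},\qquad\tau=\frac{1-A}\delta .$$
All three numbers lie in $(0,1)$.

**Theorem 4.** *Fix $\kappa>\kappa_c$ and $0<\epsilon\le1/4$. Let $Q_d$ be the least number of queries of a randomized $\epsilon$-accurate algorithm on the unit sphere of $\mathbb R^d$. As $d\to\infty$,*
$$(1-\tau^2)^{-d/2+o(d)}\le Q_d\le(1-\rho^2)^{-d/2+o(d)} .$$
*On the cube $\{\pm d^{-1/2}\}^d$ with $d\ge3$, at least $\frac16e^{d\tau^2/2}$ queries are needed.*

Both $-\frac12\log(1-\tau^2)$ and $-\frac12\log(1-\rho^2)$ are of order $(\kappa-\kappa_c)^2$ near $\kappa_c$. As $\kappa\to\infty$, they are asymptotic to $\frac14\log\kappa$ and $\frac12\log\kappa$. This gives the third row of Table 1.

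*Proof. Lower bounds.* Fix $x\in S$ and let $e=\delta-\tau$. Since $\delta^2=1-A^2/2$, we have $e=A(1-A/2)/\delta\in[0,A]$. Prescribe the triple $(x,0,e\tau/2)$, and the triple $(z,Az,A/2)$ for every $z\in S$ with $|\langle x,z\rangle|\le\tau$.

The latter triples all come from $\frac A2\|\cdot\|^2\in\mathcal F_\delta$. For the pair $z,x$, with $s=\langle x,z\rangle$, we compute
$$\sigma_\delta=2A\tau-2es-2|e\tau-As|=2\min\{(A-e)(\tau+s),\,(A+e)(\tau-s)\}\ge0 .$$
By Lemma 1, some $F_x\in\mathcal F_\delta$ realizes these triples.

Draw $x$ uniformly from $S$ and fix the algorithm's random bits. Run the algorithm with the answers of $\frac A2\|\cdot\|^2$. This run does not depend on $x$. It coincides with the run on $F_x$ unless one of its queries has $|\langle x,z\rangle|>\tau$.

On both the sphere and the cube, $\Pr(\langle x,u\rangle\ge s)\le e^{-ds^2/2}$ for unit $u$ and $s\geq 0$. A fixed output is thus within $1/2$ of $x$ with probability at most $e^{-3d/8}\le1/3$. An accurate algorithm with $Q$ queries must therefore have
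$$Q\max_{z\in S}\Pr(|\langle x,z\rangle|>\tau)\ge1/3 .$$
This proves the bound for the cube. For the sphere, use the standard estimate $(1-\tau^2)^{d/2+o(d)}$ for the measure of a cap.

*Upper bound.* We may assume $B=0$. Fix $\rho'\in(\rho,1)$, and let $z$ be a unit vector with $s=\langle z,x^*\rangle\ge\rho'$. By (3),
$$\|T(z)-x^*\|^2\le2\delta^2(1-s)\le\frac{1+\rho}{1+\rho'}(1-s^2)<1 .$$
Thus $T(z)/\|T(z)\|$ has inner product $s^+>0$ with $x^*$, and $1-(s^+)^2\le\|T(z)-x^*\|^2$. Iterating this map converges to $x^*$ at a linear rate independent of $d$.

Among $(1-\rho'^2)^{-d/2+o(d)}$ random starting points, one has $s\ge\rho'$ with probability at least $2/3$. Run each for enough steps that such a start would reach distance $\epsilon/\kappa$, and return the query with least residual. Finally, let $\rho'\downarrow\rho$. ∎

**A consequence for Boundary Frank-Wolfe.** It is argued in [1, Section 5.1] that the averaged gradient stays away from zero whenever every gradient on $\mathcal K$ does. Theorem 4 shows that this inference fails for the gradients of $f$.

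To see this, take $\mu=0$ and $L>(2+2\sqrt2)B$, and consider the hard instances above, where $\|\nabla f(x^*)\|=B$. For $z$ in the unit ball, optimality of $x^*$ and cocoercivity give
$$2\|\nabla f(z)\|\ge\langle\nabla f(z),z-x^*\rangle\ge\|\nabla f(z)-\nabla f(x^*)\|^2/L .$$
All gradient norms on the ball therefore lie between $\min\{B/2,B^2/(8L)\}$ and $B+2L$. Yet no boundary method has a dimension-free rate.

The convexity theorem used in that argument concerns the range of a maximal monotone operator. This range includes the normal cones of $\mathcal K$, and $\nabla f(\mathcal K)$ alone need not be convex. The conditional convergence bound in [1] is not affected.

## 5 The complexity of a given set

Convex sets have no threshold at all, so it is natural to ask which feature of $S$ creates one. In this section $B=0$. For $s>0$, define the fractional covering number
$$N_S(s)=\sup_{c,\ r>0,\ \nu}\ \frac1{\max_{z\in S}\nu(\mathbb B(z,sr))},$$
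where $\nu$ ranges over finitely supported probability measures on $S\cap\mathbb B(c,r)$.

Let $H_S(\kappa)$ be the randomized query complexity of *halving*. In this problem, the algorithm is given any ball $\mathbb B(c,r)$ containing $x^*$, and must output a point within $r/2$ of $x^*$ with probability at least $2/3$.

**Theorem 5.** *For every compact $S$, every $\kappa>1$ and every $\theta\in(0,1/2]$, with $k=\lceil2\theta^{-1}\log(2\kappa)\rceil$,*
$$\frac29\,N_S\Big(\frac{1+\theta}\delta\Big)^{\theta^2/17}-\frac13\ \le\ H_S(\kappa)\ \le\ 3k\,N_S\Big(\frac{1-\theta}\delta\Big)^{k}.$$

*Proof. Upper bound.* Let $N=N_S((1-\theta)/\delta)$. Given a ball $\mathbb B(c,r)$ that meets $S$, take a finite $\theta r/(2\delta)$-net of the intersection. By the finite minimax theorem, some finitely supported distribution $\pi$ on $S$ gives mass at least $1/N$ to $\mathbb B(x,(1-\theta)r/\delta)$ for every net point $x$.

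Query $z\sim\pi$, and pass to the ball $\mathbb B(T(z),(1-\theta/2)r)$. Suppose that the old ball contained $x^*$. With probability at least $1/N$, we have $\|z-x^*\|\le(1-\theta/2)r/\delta$, and then the new ball contains $x^*$ by (3).

A run consists of $k$ such steps, and is abandoned if a ball misses $S$. With probability at least $N^{-k}$, its last query is within $r/(2\kappa\delta)$ of $x^*$. Make $\lceil2N^k\rceil$ independent runs, let $\hat z$ be the query with least residual, and output $T(\hat z)$. This point is within $r/2$ of $x^*$ with probability at least $1-e^{-2}$.

*Lower bound.* Let $s=(1+\theta)/\delta$. Take any $c,r,\nu$ as in the definition, and write $\max_{z\in S}\nu(\mathbb B(z,sr))=1/N$. Put $\xi=\theta/4$, $J=\lfloor\xi^{-2}\rfloor$ and $\alpha=N^{-1/(J+1)}$.

We first remove the preferred directions of $\nu$. As long as some unit vector $u$ has $\nu\{x:\langle x-c,u\rangle>\xi r\}\ge\alpha$, condition $\nu$ on this half-space and replace $c$ by $c+\xi ru$. Each step lowers the maximum of $\|x-c\|^2$ over the support by more than $\xi^2r^2$, so there are at most $J$ steps. At the end:

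- the support lies in $\mathbb B(c,r)$;
- every such half-space has mass less than $\alpha$;
- every ball $\mathbb B(z,sr)$ with $z\in S$ has mass at most $\alpha^{-J}/N=\alpha$.

For each $z\in S$, with probability at least $1-3\alpha$ over $x\sim\nu$, we therefore have
$$\|z-x\|>sr\qquad\text{and}\qquad|\langle x-c,z-c\rangle|\le\xi r\|z-c\| .\tag{5}$$
For a given $x$, prescribe $(x,0,0)$ together with the triples of $\frac12\|\cdot-c\|^2$ at all $z$ satisfying (5). For such $z$, we have $r\le\delta\|z-x\|$ and $\|z-c\|\le2\|z-x\|$. Hence
$$\begin{aligned}\sigma_\delta&=\delta\|z-x\|^2-\delta^{-1}\|x-c\|^2-2|\langle x-c,z-c\rangle|\\&\ge\delta\|z-x\|^2\big(1-(1+\theta)^{-2}-\theta\big)\ge0 .\end{aligned}$$
Lemma 1 gives $F_x\in\mathcal F_\delta$, and $aF_x$ is admissible with minimizer $x$.

Give the algorithm the original ball, and compare with the run on the quadratic as in Theorem 4. A ball of radius $r/2$ that meets $S$ lies in some $\mathbb B(z,sr)$ with $z\in S$, so it has mass at most $\alpha$. The success probability with $Q$ queries is thus at most $(3Q+1)\alpha$. Since $J+1\le17/\theta^2$, the claim follows. ∎

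For a sequence of sets $S_d$, halving therefore takes polynomially many queries for all $\kappa<\kappa_0$ if and only if $N_{S_d}(s)$ is polynomial for all $s>\frac{\kappa_0+1}{\kappa_0-1}$.

This also explains the value of $\kappa_c$. Two independent samples from $\nu$ have expected squared distance at most $2r^2$. By Markov's inequality, $N_S(s)\le s^2/(s^2-2)$ for every $S$ and every $s>\sqrt2$.

**Every larger threshold occurs.** For $h\in(0,1)$, consider the cap $S=\{x:\|x\|=1,\ x_1\ge h\}$. Given $\nu$, let $m$ be the point of least norm in the convex hull of its support. Then $\|m\|\ge h$, $m/\|m\|\in S$ and $r^2\ge1-\|m\|^2$. Every support point $x$ satisfies
$$\big\|x-m/\|m\|\big\|^2\le2(1-\|m\|)\le\frac{2r^2}{1+h}.$$
Thus $N_S(s)=1$ when $s^2\ge2/(1+h)$.

For smaller $s$, let $\nu$ be uniform on the vertices of a cube inscribed in the rim $\{x_1=h\}$, with $r^2=1-h^2$. For $z\in S$ we have $\|z-x\|^2\ge2(1-h)-2\sum_{i\ge2}z_ix_i$. Hoeffding's inequality then makes $N_S(s)$ exponential in $d$. The threshold of the cap is therefore at $\delta^2=(1+h)/2$.

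We leave open the exact exponent in Theorem 4, and the smallest dimension in which the separation of Theorem 3 appears.

## Appendix A. Proof of Lemma 2

**The set.** Put $\beta=4\eta$, so that $n\beta\le1/40$, and put $W=n+n(n^2+1)$. We build a tree of depth $n$. Each node $v$ has a finite set $P_v$ of *colors* and a vector $c_v$. Use mutually orthonormal vectors $e_i$ for the colors, $s_v$ for the nodes, and $s'_v$ for the leaves.

The root has $nW+1$ colors and the vector $0$. A node $v$ of depth less than $n$ has one child $w$ for each pair $(I,P)$ of disjoint subsets of $P_v$ with $|I|=n$ and $|P|=|P_v|-W$. For this child, set
$$P_w=P,\qquad c_w=c_v-\beta\sum_{i\in I}e_i+\sqrt{\beta/2}\,s_w .$$
The increments along a path are orthogonal. Their squared norms sum to at most $n(n\beta^2+\beta/2)\le1/64$.

A leaf $v$ has exactly one color $i$. Its point in $\Gamma$ is
$$c_v+\tfrac12e_i+\sqrt{3/4-\|c_v\|^2}\;s'_v .$$
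These points are unit vectors with squared mutual distances at least $47/32$. Each has color coordinate $1/2$ at its own color, $-\beta$ at $n^2$ other colors, and $0$ at the rest.

**The answers.** Start at the root and answer $n$ queries at each depth $0,\dots,n-1$. Suppose that the current node is $v$ and the query is $z$. Let $\chi=1$ if the color of $z$ is in $P_v$, and let $\chi=0$ otherwise. Answer with
$$g=z-c_v,\qquad\varphi=\tfrac12\|g\|^2+\beta\chi/4 .$$
After $n$ queries, move to a child $(I,P)$ with two properties:

- $I$ contains the color of each of these queries, whenever that color is in $P_v$;
- all these queries have coordinate zero at every color in $P$.

The choice of $W$ makes this possible. Let $x$ be the leaf reached at the end, and give it the triple $(x,0,0)$. Every query has coordinate zero at the color of $x$, so $x$ was not queried. It remains to check the condition of Lemma 1.

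**Two queries.** Their centers satisfy $\|c-c'\|\le1/8$, and $\|g\|,\|g'\|\le9/8$. Since $z'-z=(g'-g)+(c'-c)$,
$$4|\Delta|=\big|\beta(\chi'-\chi)-2\langle g+g',c'-c\rangle\big|\le\tfrac1{40}+\tfrac9{16}<0.6 .$$
On the other hand, $\delta\|z-z'\|^2-\delta^{-1}\|c-c'\|^2\ge\frac23\cdot\frac{47}{32}-\frac3{128}>0.9$.

**A query and $x$.** Suppose that $z$ was answered at $v$, and that the next node was $w=(I,P)$. Write $c=c_v$. Then $c\perp x-c$, and we put $r^2=\|x-c\|^2=1-\|c\|^2$.

The point $z$ has coordinate zero on $P$. In particular, it is not a leaf of the subtree rooted at $w$. Hence only the coordinates in $I$ contribute to
$$\zeta:=\langle z-c,x-c\rangle=-\beta\sum_{i\in I}\langle z,e_i\rangle\ \in\ -\tfrac{\beta\chi}2+[0,n\beta^2].$$
It follows that $4|\Delta|=2|\zeta+\beta\chi/2|\le2n\beta^2$.

Comparing coordinates gives $\langle z,c\rangle\le\|c\|^2$. If $\chi=0$, then $z$ is not below $v$ and has no $s_v$ component, so $\langle z,c\rangle\le\|c\|^2-\beta/2$. In both cases, $\|z-c\|^2\ge r^2+\beta(1-\chi)$. Therefore
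$$\|z-x\|^2=\|z-c\|^2+r^2-2\zeta\ge2r^2+\beta-2n\beta^2 .$$
Using $2\delta-\delta^{-1}=-\eta/\delta$, we conclude that
$$\sigma_\delta\ge\delta\beta-\eta/\delta-4n\beta^2\ge\big(\tfrac23-\tfrac38-\tfrac1{10}\big)\beta>0 .\qquad∎$$

## Appendix B. Proof of Lemma 3

**The set.** Put $r_j^2=(15/16)^j$ and $\theta_j^2=r_{j-1}^2/16$, so that $r_j^2=15\theta_j^2$. For every word $u$ of length less than $D$, let $\iota_u$ be a linear isometric embedding of the space containing $\Gamma$. For every word $z$ of length $D$, take a unit vector $e_z$. Choose all these ranges and vectors to be mutually orthogonal. Identify $z$ with the unit vector
$$Z=\sum_{j=1}^D\theta_j\,\iota_{z_1\dots z_{j-1}}(z_j)+r_De_z .$$
The last term gives the required separation. Let $Z_{>j}$ be the sum of the terms after the $j$th, so that $\|Z_{>j}\|=r_j$.

**The triples.** Give the vector $X$ of the word $x$ the triple $(X,0,0)$. Suppose that $z$ first differs from $x$ in position $j$. Let $(z_j,g,\varphi)$ be the triple of $F_j$ at $z_j$, with center $c$. Give $Z$ the gradient and value
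$$\theta_j\,\iota_{z_1\dots z_{j-1}}(g)+Z_{>j},\qquad\theta_j^2\varphi+r_j^2/2 .$$
We check the condition of Lemma 1 for $Z$ and another point $Z'$.

**Both words first differ from $x$ in position $j$.** The parts $Z_{>j}$ and $Z'_{>j}$ have equal norms, and they do not appear in the centers. Thus $\Delta$ and the squared distance between the centers are $\theta_j^2$ times their values for $F_j$ at $z_j,z'_j$. Also $\|Z-Z'\|\ge\theta_j\|z_j-z'_j\|$. Since $F_j\in\mathcal F_\delta$, we get $\sigma_\delta\ge0$.

**The word $z'$ agrees with $x$ through position $j$.** If $z'=x$, put $E=E'=0$. Otherwise, let $k>j$ be its first difference from $x$. Let $(z'_k,g',\varphi')$ be the triple of $F_k$ at $z'_k$, with center $c'$, and put
$$E=\theta_k^2(16-\|c'\|^2),\qquad E'=\theta_k^2\big(\varphi'-\tfrac12\langle g',z'_k\rangle\big).$$
Let $\Delta_j$ be the value of $\Delta$ for $F_j$ at $z_j,x_j$, and let $C,C'$ be the centers at $Z,Z'$. Orthogonality gives
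$$\begin{aligned}\|Z-Z'\|^2&=\theta_j^2\|z_j-x_j\|^2+2r_j^2,\\ \|C-C'\|^2&=\theta_j^2\|c-x_j\|^2+r_j^2-E,\\ \Delta&=\theta_j^2\Delta_j+E' .\end{aligned}$$
Since $F_j\in\mathcal F_{\delta'}$ and $\|z_j-x_j\|\ge1$, it follows that
$$\sigma_\delta\ge\theta_j^2\big(\delta-\delta'-15\eta/\delta\big)+\big(E/\delta-4|E'|\big).$$
The first bracket is nonnegative because $15/\delta<23$.

For the second bracket, apply Lemma 1 to $F_k$ at $z'_k,x_k$, whose distance is at most $2$. It gives $\|c'-x_k\|\le\sqrt2$ and $|\varphi'-\frac12\langle g',z'_k-x_k\rangle|\le1$. Smoothness gives $\|g'\|\le4$. Hence $E\ge10\theta_k^2$ and $|E'|\le3\theta_k^2$. Since $10/\delta>12$, the second bracket is nonnegative too. ∎

## References

[1] J.-K. Wang, J. Abernethy, K. Y. Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. arXiv, 2021.

[2] J. Abernethy, J.-K. Wang. On Frank-Wolfe and equilibrium computation. *NeurIPS*, 2017.

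[3] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geometry*, 1973.

[4] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 2009.

[5] S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. arXiv:1507.04793.

[6] Y. Traonmilin, J.-F. Aujol, A. Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607.

[7] H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.

[8] M. V. Balashov, B. T. Polyak, A. A. Tremba. Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580.

[9] B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

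[10] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. *NeurIPS*, 2015.

[11] H. B. McMahan. Follow-the-regularized-leader and mirror descent: equivalence theorems and L1 regularization. *AISTATS*, 2011.

[12] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.*, 2012.

[13] T. T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory*, 2014.

[14] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
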